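\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Oh}{{\cal O}}

\title{On the Cost of Generalized Deadlock Detection with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How often a system should look for deadlocks depends on what one look costs. Ling, Chen and Chiang derived an optimal detection schedule from a cost of $2e$ messages on a wait-for graph with $n$ processes and $e$ edges, which is about $2n^2$ in the worst case and was thought to be unimprovable. This paper bounds how far that cost can be reduced. We consider a static wait-for graph in the $P$-out-of-$Q$ request model. Every edge is known to both of its endpoints, any two processes can communicate asynchronously, messages have $\Oh(\log n)$ bits, and local computation is free. We prove that every detection algorithm needs $\Omega(n^{3/2}/\log n)$ messages in the worst case, even if it may err with probability $1/3$. We also construct a randomized algorithm that never errs and finds all deadlocked processes with $\Oh(n^{2-1/900})$ messages in expectation. Thus $2e$ is not optimal on dense graphs, while a nearly linear cost is impossible. In the scheduling model of Ling, Chen and Chiang, with their resolution cost and a fixed deadlock formation rate, the optimal long-run cost of order $n^{7/3}$ can consequently be lowered by a power of $n$, but not below order $n^2/\log^{2/3}n$.
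\end{abstract}

\noindent{\bf Keywords/Index Terms:} Generalized deadlock, Message complexity, Lower bounds, Deadlock detection scheduling

\section{Introduction}

A process in a distributed system often needs any $P$ out of $Q$ resources, for example a quorum of the replicas of a data item. A generalized deadlock arises when a set of such requests can never be granted \cite{BT,KS94,KS99}. A system that allows deadlocks to form must run a detection algorithm from time to time, and it pays for each run whether or not a deadlock is found.

Ling, Chen and Chiang \cite{LCC} balanced this expense against the cost of resolving deadlocks that have had time to grow. For deadlocks forming at rate $\lambda$, they obtained an optimal detection frequency of $\Oh((\lambda n)^{1/3})$. The exponent comes from the $2e$-message algorithm of Kshemkalyani and Singhal \cite{KS99}, which they report as believed to be optimal. The belief is natural. A single edge can decide whether a deadlock exists, so it seems that every edge must be examined.

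The question depends on message length, since with unbounded messages each process can simply mail its state to one site. We therefore count messages of $\Oh(\log n)$ bits. The difficulty is then that each edge is known at both ends. A process can remain silent about an edge in the hope that the other end accounts for it, and an algorithm can arrange for the contributions of the two ends to cancel. This redundancy also defeats the usual way of proving lower bounds. If the processes are divided between two parties in any manner, the parties can detect deadlock with $\Oh(n\log n)$ bits by announcing each process as it becomes unblocked.

This paper proves three results in the model of Definition~\ref{def:detector}, which has a static graph, direct channels and free local computation.
\begin{enumerate}
\item For $n\log^3 n\le e\le n^2$, deciding whether a deadlock exists in graphs with at most $e$ edges requires $\Omega(\sqrt{ne}/\log n)$ messages, even with bounded error. In particular, the worst-case cost is $\Omega(n^{3/2}/\log n)$.
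\item All deadlocked processes can be found without error using $\Oh(n^{2-1/900})$ messages in expectation.
\item In the cost model of \cite{LCC}, with its resolution cost and fixed $\lambda$, the best long-run cost over all detection algorithms and all detection intervals lies between $\Omega(n^2/\log^{2/3}n)$ and $\Oh(n^{7/3-1/1350})$.
\end{enumerate}
The bounds do not match. To our knowledge they are the first superlinear lower bound and the first polynomially subquadratic upper bound for the problem in this model.

Section 2 reviews earlier work and the ideas we borrow. Section 3 defines the model. Section 4 proves the three results in the order above, and Section 5 discusses what remains open.

\section{Background}

Table~\ref{tab:alg} lists message counts for generalized deadlock detection. The algorithms of \cite{BT,KS94,KS99} send messages along every edge of the wait-for graph (WFG). Those of Chen {\it et al.} \cite{CDAS} and of Srinivasan and Rajaram \cite{SR} collect whole dependency lists at the initiator. Collection takes $\Oh(n^2/\log n)$ short messages if the lists are packed as bit vectors, and we know of no better worst-case bound in the literature.

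\begin{table}[htb]
\centering
\begin{tabular}{||l|c|l||}\hline\hline
Source & Messages & Remark\\ \hline\hline
Bracha \& Toueg \cite{BT} & $4e$ & uses every edge\\ \hline
Kshemkalyani \& Singhal \cite{KS99} & $2e$ & uses every edge\\ \hline
Srinivasan \& Rajaram \cite{SR} & $e+2n$ & long messages\\ \hline
Chen {\it et al.} \cite{CDAS} & $2n$ & long messages\\ \hline
Collecting the adjacency matrix & $\Oh(n^2/\log n)$ & short messages\\ \hline\hline
Theorem~\ref{th:lower} & $\Omega(n^{3/2}/\log n)$ & short messages, bounded error\\ \hline
Theorem~\ref{th:upper} & $\Oh(n^{2-1/900})$ & short messages, in expectation\\ \hline\hline
\end{tabular}
\caption{Message Complexity of Generalized Deadlock Detection}\label{tab:alg}
\end{table}

Knowledge of one's neighbors is called the $\mathrm{KT}_1$ assumption in the study of network algorithms. Under it, Awerbuch {\it et al.} \cite{AGPV} proved an $\Omega(e)$ bound for broadcast by comparison-based algorithms. King, Kutten and Thorup \cite{KKT} went below that bound by making the two copies of an edge cancel, and Pai {\it et al.} \cite{PPPR} examined the same contrast for symmetry breaking. Dufoulon {\it et al.} \cite{DPPPR} obtained $\mathrm{KT}_1$ lower bounds for optimization problems through two-party reductions or by restricting the algorithms. Phillips, Verbin and Zhang \cite{PVZ} and Woodruff and Zhang \cite{WZ} proved multiparty lower bounds for graph problems in which sites hold arbitrary sets of edges. None of these lower bounds covers unrestricted deadlock detection with edges known at both ends. Recent subquadratic algorithms for directed reachability \cite{FMS} count cut queries, each of which concerns the whole graph, and do not give message bounds.

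Our lower bound isolates a random group of processes, in the spirit of the symmetrization of \cite{PVZ}. It then uses the Cauchy--Schwarz inequality to eliminate that group, as in the discrepancy method of Babai, Nisan and Szegedy \cite{BNS}.

Our algorithm borrows three ideas. Expanding a tensor power and treating its atypical terms as a matrix of low rank comes from the non-rigidity theorems of Alman and Williams \cite{AW} and Alman \cite{Alman}; the error term in our expansion plays the role that it has in approximate algorithms for matrix multiplication \cite{Sch}. The greedy extraction of sparse rectangles is due to Larsen and Williams \cite{LW}. Revisiting a counter only when its distance to a threshold has shrunk by a constant factor is familiar from distributed monitoring \cite{CMY}.

\section{Generalized Deadlock and Detection Cost}

We write $[n]=\{1,\dots,n\}$ for the set of processes.

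\begin{definition}
A WFG is a matrix $W\in\{0,1\}^{n\times n}$ with zero diagonal, together with an integer demand $p_u$ for each process $u$. Process $u$ waits for $v$ if $W_{uv}=1$. A process that waits for nobody is active and has demand $0$. Every other process satisfies $1\le p_u\le\sum_vW_{uv}$.
\end{definition}

The AND model is the case $p_u=\sum_vW_{uv}$, and the OR model is the case $p_u\le1$.

\begin{definition}
Given a set $R$ of released processes, the residual demand of $u\notin R$ is $p_u-\sum_{v\in R}W_{uv}$. The process is ready if this number is at most $0$. The release order is obtained by starting from $R=\emptyset$ and repeatedly releasing the ready process with the smallest number. A process that is never released is deadlocked.
\end{definition}

A ready process stays ready until it is released. Hence the set of deadlocked processes is the same whichever ready process is chosen at each step.

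\begin{definition}\label{def:detector}
A detector is an asynchronous, possibly randomized, distributed algorithm run on a fixed WFG. Each process knows $n$, its own number, its demand, and its row and column of $W$. Any process may send a message of $\Oh(\log n)$ bits to any other. Delivery is reliable and local computation is unrestricted. A designated initiator produces the answer. The cost of a detector is its expected number of messages for the worst input and delivery order.
\end{definition}

Thus a process knows whom it waits for and who waits for it, as in the static setting of \cite{BT}. The cost of obtaining a consistent snapshot is not counted. In the lower bound we allow shared randomness and wake all processes at the start. The upper bound needs neither: only the initiator tosses coins, and the other processes only answer its requests.

\section{Mathematical Formulation}

\subsection*{A lower bound for every detector}

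The hard instances will encode the parity of a sum of inner products. We begin with two facts from Fourier analysis. Put $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. For a summable function $f$ on $\mathbb Z$, let $\hat f(\theta)=\sum_zf(z)\chi(\theta z)$. Then $|\hat f|\le\|f\|_1$ and $f(z)=\int_0^1\hat f(\theta)\chi(-\theta z)\,d\theta$.

\begin{lemma}\label{lem:kernel}
Let $\kappa(0)=1/2$, $\kappa(1)=-1/2$, and $\kappa(z)=0$ for all other integers. There is a constant $0<\eta<1/4$ and a decomposition $\kappa=\kappa_0+\kappa_1$ such that $\|\kappa_0\|_1\le0.1$, $\|\kappa_1\|_1\le1.1$, and $\hat\kappa_1(\theta)=0$ whenever $\|\theta\|\le\eta$. \hfill$\blacktriangle$
\end{lemma}

\noindent Proof: Take a smooth function $\psi$ on $\mathbb R$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\phi(x)=\int\psi(\theta)\chi(-\theta x)\,d\theta$ is a Schwartz function. The sequence $V(z)=\eta\phi(\eta z)$ has $\hat V(\theta)=\psi(\theta/\eta)$ for $|\theta|\le1/2$. Set $\kappa_0(z)=(V(z)-V(z-1))/2$. Then $\|\kappa_0\|_1\le\frac\eta2\int|\phi'|$, which is at most $0.1$ for small $\eta$. The function $\kappa_1=\kappa-\kappa_0$ has norm at most $1.1$, and $\hat\kappa_1=\hat\kappa\,(1-\hat V)$. \hfill$\blacksquare$

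\medskip
Fix this $\eta$. Let $U$ be a set of size $k$. For $S\subseteq U$, let $\Theta_S$ consist of those $\theta\in(\mathbb R/\mathbb Z)^U$ that vanish outside $S$ and have $\|\theta_u\|\ge\eta$ in at least $k/6$ coordinates. For $B\subseteq\{0,1\}^U$, put $\hat B(\theta)=\Ex_x[1_B(x)\chi(\theta\cdot x)]$, where $x$ is uniform in $\{0,1\}^U$.

\begin{lemma}\label{lem:support}
There is a constant $0<\sigma<1$ such that, for every $B$ and a uniformly random $S\subseteq U$,
\[
\Ex_S\max_{\theta\in\Theta_S}|\hat B(\theta)|\le2^{-2\sigma k}.
\]
A maximum over the empty set is taken to be $0$. \hfill$\blacktriangle$
\end{lemma}

\noindent Proof: For each $S$, choose a maximizer $\theta(S)$ and a complex number $\omega_S$ of modulus $1$ such that $\omega_S\hat B(\theta(S))\ge0$. If $\Theta_S$ is empty, put $\theta(S)=0$ and $\omega_S=0$. The left side equals $\Ex_x[1_B(x)\,\Ex_S\,\omega_S\chi(\theta(S)\cdot x)]$. By Cauchy--Schwarz, its square is at most
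\[
\Ex_{S,S'}\,|\omega_S|\prod_{u\in U}\bigl|\cos\pi\bigl(\theta_u(S)-\theta_u(S')\bigr)\bigr|,
\]
where $S'$ is an independent copy of $S$. Fix $S$ with $\omega_S\ne0$. Each coordinate with $\|\theta_u(S)\|\ge\eta$ lies outside $S'$ independently with probability $1/2$, and in that case its factor is at most $\cos\pi\eta$. The expression is therefore at most $((1+\cos\pi\eta)/2)^{k/6}$. \hfill$\blacksquare$

\medskip
The idea of the lower bound is as follows. A process that communicates little has few possible histories. By Lemma~\ref{lem:support}, none of them is likely to be adapted to a random set $S$ of waiting processes. The waiting processes must then make up for this themselves, and even a small group of them must exchange $\Omega(n)$ bits to do so.

\begin{theorem}\label{th:lower}
Let $n\log^3n\le e\le n^2$. Suppose a detector decides, with error probability at most $1/3$, whether a WFG with $n$ processes and at most $e$ edges contains a deadlocked process. Then its cost on these graphs is $\Omega(\sqrt{ne}/\log n)$. The same holds for deciding whether the initiator is deadlocked. \hfill$\blacktriangle$
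\end{theorem}

\noindent Proof: Let $n$ be large, and put
\[
N=\lfloor n/10\rfloor,\qquad m=\min\{N,\lfloor e/n\rfloor\},\qquad k=\lfloor\sqrt m\rfloor.
\]
Then $kN=\Theta(\sqrt{ne})$, $k\le\sqrt N$, and $k/\log n\to\infty$.

\medskip\noindent{\it Step 1: The instances.} Choose $X\in\{0,1\}^{m\times N}$, $y\in\{0,1\}^N$, $\xi\in\{0,1\}^m$ and $S^*\subseteq[m]$ uniformly and independently. Write $X_u$ for a row of $X$, $X^v$ for a column, and $|y|$ for the number of ones in $y$. The WFG contains the initiator $\iota$, an active process $\zeta$, and the following processes.
\begin{itemize}
\item For each $v\in[N]$ there is a {\it column process}. It is active if $y_v=1$, and otherwise it waits for $\iota$ alone.
\item For each $u\in[m]$ there are two {\it row processes} $u^0$ and $u^1$. Both wait for $\iota$ and $\zeta$. In addition, $u^0$ waits for the columns with $X_{uv}=1$, and $u^1$ waits for those with $X_{uv}=0$. If $u\notin S^*$, both demands are $1$. If $u\in S^*$, the respective demands are
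\begin{equation}\label{eq:demands}
1+q_u\quad\mbox{and}\quad 2+|y|-q_u,
\end{equation}
where $q_u=X_u\cdot y+\xi_u$.
\item A chain of {\it gate processes} computes a parity. Put $g_0^0=\zeta$ and $g_0^1=\iota$. If $u$ is the $j$th member of $S^*$, create for each $\beta,\beta'\in\{0,1\}$ a process that needs both $g_{j-1}^\beta$ and $u^{\beta'}$. Create also $g_j^0$ and $g_j^1$, where $g_j^i$ needs either of the two new processes with $\beta\oplus\beta'=i$. The initiator waits for $g^0_{|S^*|}$ alone.
\end{itemize}
All remaining processes are active and isolated. The initiator, $\zeta$, and the row and column processes have fixed numbers. The construction uses at most $9N+2\le n$ processes and $mN+17N+1\le e$ edges. The second demand in Eq(\ref{eq:demands}) equals $2+(\mathbf 1-X_u)\cdot y-\xi_u$, so all demands are legal.

Release processes for as long as possible while withholding $\iota$. The released columns are those with $y_v=1$. For $u\in S^*$, exactly one row process is released, namely $u^{\xi_u}$. Hence $\iota$ becomes ready exactly when $\sum_{u\in S^*}\xi_u$ is even. Releasing $\iota$ then releases all columns, all rows and all gates. Both questions in the theorem therefore ask for this parity. Encode the output as $Y=1$ for ``no deadlock'' and $Y=-1$ otherwise. Then
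\begin{equation}\label{eq:adv}
\Ex\bigl[Y\,(-1)^{\sum_{u\in S^*}\xi_u}\bigr]\ge1/3.
\end{equation}

\noindent{\it Step 2: Isolating a group of rows.} Wake all processes in numerical order, and then deliver messages one at a time in the order in which they were sent. An {\it event} is the sending or receipt of a message, recorded with its sender, receiver and content. A {\it transcript} is the list of events in a complete run of this schedule, for any behavior of the processes. The {\it history} of a process is its own sublist. For some $\ell=\Oh(\log n)$, there are at most $2^{\ell j}$ lists of at most $j$ events.

Let $M$ be the cost of the detector and put $\gamma=24\ell M/N$. It suffices to derive a contradiction from
\begin{equation}\label{eq:small}
\gamma\le\sigma k/64.
\end{equation}
Choose a uniformly random $k$-subset $U\subseteq[m]$, independently of everything else. Call the $2k$ row processes indexed by $U$ the {\it group}. Call a transcript {\it cheap} if it has at most $24M$ events, of which at most $24kM/m$ occur in the group. By Markov's inequality, each condition fails with probability at most $1/12$. If we replace $Y$ by $0$ on all other runs, the left side of Eq(\ref{eq:adv}) is still at least $1/6$.

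By averaging, fix the coins, the set $U$, and the parts of $X$, $\xi$ and $S^*$ indexed outside $U$, so that this bound persists. From now on $X\in\{0,1\}^{U\times N}$ denotes the unfixed rows, and $S=S^*\cap U$. The variables $X$, $y$, $S$ and $(\xi_u)_{u\in U}$ remain uniform and independent.

We now allow an arbitrary vector $q\in\{0,\dots,N+1\}^S$ in Eq(\ref{eq:demands}). Let $F_S(X,y,q)$ be the output if the demands are legal and the run ends with a cheap transcript, and let it be $0$ otherwise. Define
\begin{equation}\label{eq:D}
D(S)=\Ex_{X,y}\sum_qF_S(X,y,q)\prod_{u\in S}\kappa(q_u-X_u\cdot y).
\end{equation}
The sum over $q$ is the average over $(\xi_u)_{u\in S}$, weighted by the sign of its parity. The fixed coordinates of $\xi$ contribute a constant sign. Therefore
\begin{equation}\label{eq:sixth}
|\Ex_SD(S)|\ge1/6.
\end{equation}

\noindent{\it Step 3: The product structure.} Say that a process is {\it consistent} with a history if, given its input and the receipts in that history, it responds with exactly the recorded sendings. A process with an illegal demand is consistent with no history. By induction along the schedule, a run has a given transcript if and only if every process is consistent with its history in that transcript.

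The input of column $v$ depends only on $(X^v,y_v)$. Its consistency with a history $\tau$ thus has the form $X^v\in B(v,y_v,\tau)$, for a set $B(v,y_v,\tau)\subseteq\{0,1\}^U$ that does not depend on $S$ or $q$.

Fix $S$ and $q$. The inputs of the group depend only on $X$ and $|y|$. The inputs of all processes other than the group and the columns depend only on $y$. Let a {\it label} $\alpha$ consist of a value of $|y|$ and the histories of the group in a cheap transcript. By Eq(\ref{eq:small}), the number of labels is at most
\begin{equation}\label{eq:labels}
(N+1)\,2^{\gamma Nk/m}\le(N+1)\,2^{N/64}.
\end{equation}
Let $A_\alpha(X)\in\{0,1\}$ indicate that the group is consistent with $\alpha$. Then
\begin{equation}\label{eq:product}
F_S(X,y,q)=\sum_\alpha A_\alpha(X)H_{\alpha,y}(X),\qquad
H_{\alpha,y}(X)=\sum_\Pi\epsilon_{\Pi,y}\prod_{v=1}^N1_{B(v,y_v,\Pi_v)}(X^v).
\end{equation}
Here $\Pi$ runs over the cheap transcripts that, together with $|y|$, give the label $\alpha$, and $\Pi_v$ is the history of column $v$. The coefficient $\epsilon_{\Pi,y}$ is the output if all the remaining processes are consistent with $\Pi$, and is $0$ otherwise.

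The sum defining $H_{\alpha,y}$ has at most $2^{\gamma N}$ terms. For each $X$, at most one of them is nonzero. Indeed, the label prescribes every response of the group, the inputs prescribe every response of the other processes, and the schedule then determines the transcript. Hence $|H_{\alpha,y}|\le1$.

Call a history {\it short} if it has at most $384M/N$ events. There are at most $2^{16\gamma}$ short histories, and in a cheap transcript all but $N/16$ columns have one. Consider the sets
\[
B=B(v,0,\tau)\cap B(v,1,\tau'),\qquad v\in[N],\quad\tau,\tau'\mbox{ short}.
\]
Call $S$ {\it good} if $|S|\ge k/3$ and $|\hat B(\theta)|\le2^{-\sigma k}$ for all these sets and all $\theta\in\Theta_S$. The family of sets does not depend on $S$. By Lemma~\ref{lem:support}, Markov's inequality and Eq(\ref{eq:small}),
\begin{equation}\label{eq:bad}
\Pr[S\mbox{ is not good}]\le\Pr[|S|<k/3]+N\,2^{32\gamma-\sigma k}=o(1).
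\end{equation}

\noindent{\it Step 4: Eliminating the group.} We claim that, for good $S$, every $q$ and every $\theta\in\Theta_S$,
\begin{equation}\label{eq:disc}
\bigl|\Ex_{X,y}\,F_S(X,y,q)\,\chi(\theta^\top Xy)\bigr|\le\exp(-N/20).
\end{equation}
Once $\alpha$ is fixed, $A_\alpha$ depends on $X$ alone. By Cauchy--Schwarz, the squared modulus of the contribution of $\alpha$ is at most
\begin{equation}\label{eq:cs}
\Ex_{y,y'}\bigl|\Ex_X\,H_{\alpha,y}(X)H_{\alpha,y'}(X)\,\chi(\theta^\top X(y-y'))\bigr|,
\end{equation}
where $y'$ is an independent copy of $y$. By Hoeffding's inequality and $|H_{\alpha,y}|\le1$, the pairs that differ in fewer than $N/4$ places contribute at most $\exp(-N/8)$.

For any other pair, expand both factors by Eq(\ref{eq:product}). For each pair of transcripts, the expectation over $X$ is a product of $N$ factors of modulus at most $1$, one for each column. At least $N/4-2N/16=N/8$ columns have $y_v\ne y_v'$ and a short history in both transcripts. The factor of such a column is $\hat B(\pm\theta)$ for one of the sets above, so its modulus is at most $2^{-\sigma k}$. The inner expectation in Eq(\ref{eq:cs}) thus has modulus at most $2^{2\gamma N-\sigma kN/8}\le\exp(-N/8)$.

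Each label therefore contributes at most $\sqrt2\exp(-N/16)$. Multiplying by Eq(\ref{eq:labels}) proves Eq(\ref{eq:disc}), because $1/16-(\ln2)/64>1/20$.

\medskip\noindent{\it Step 5: Removing the demands.} Let $S$ be good, and substitute $\kappa=\kappa_0+\kappa_1$ in Eq(\ref{eq:D}). This gives one term for each $J\subseteq S$, with $\kappa_1$ on $J$ and $\kappa_0$ on $S\setminus J$. Since $|F_S|\le1$, the terms with $|J|<|S|/2$ have total modulus at most
\[
2^{|S|}(1.1\cdot0.1)^{|S|/2}=0.44^{|S|/2}=o(1).
\]
In a term with $|J|\ge|S|/2\ge k/6$, apply Fourier inversion to each of the $|S|$ factors, and extend the frequency vector $\theta$ by zeros to $U$. By Lemma~\ref{lem:kernel}, the integrand vanishes unless $\theta\in\Theta_S$. We may then apply Eq(\ref{eq:disc}) for each $q$ and $\theta$. These terms have total modulus at most
\[
2^k\,1.1^k\,(N+2)^k\exp(-N/20)=o(1),
\]
since $k\le\sqrt N$. Hence $D(S)=o(1)$ uniformly over good $S$. As $|D(S)|\le1$ for all $S$, Eq(\ref{eq:bad}) now contradicts Eq(\ref{eq:sixth}). \hfill$\blacksquare$

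\medskip
The proof places no restriction on how messages are computed or on how long the detector runs. It also applies to synchronous algorithms with polynomially many rounds: record the round number in each event, which keeps $\ell=\Oh(\log n)$.

\subsection*{A subquadratic detector}

We next show that the exponent in the lower bound cannot be raised to $2$. The symbols of the preceding proof are now free for reuse. For large $n$, put
\[
k=\lfloor\log_{64}n\rfloor,\qquad a=6^k,\qquad b=64^k,\qquad h=\exp(k/72).
\]
Then $h\le a\le b/h$, $b\le n$, $a\le n^{0.431}$ and $h=\Theta(n^{1/(72\ln64)})$. Let $\FF$ be a prime field with $n<|\FF|\le2n$, so that a field element and its indices fit in one message. By Hoeffding's inequality, a binomial variable with $k$ trials exceeds its mean by $k/12$ or more with probability at most $1/h$, and the same bound holds for the lower tail.

The detector needs a counting subroutine, and it is here that both copies of each edge are used.

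\begin{lemma}\label{lem:tile}
Suppose each row and each column of $X\in\FF^{a\times b}$ is held by a process whose number the initiator knows. For any $s\in\FF^a$ of its choice, the initiator can learn $\sum_us_uX_u\in\FF^b$ deterministically with $\Oh(ab/h)$ messages. \hfill$\blacktriangle$
\end{lemma}

\noindent Proof: Index the rows by $u\in[6]^k$ and the columns by $v=(v_1,\dots,v_k)$, where $v_l\in\{0,1\}^6$. A row is then a vector in the tensor product of $6k$ copies of $\FF^2$, one for each $(l,j)\in[k]\times[6]$. For a $2\times2$ matrix $A$, let $A_{l,j}$ denote its action on copy $(l,j)$. Operators on different copies commute. The matrices
\[
P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad
B=\begin{pmatrix}0&-1\\0&0\end{pmatrix},\quad
L=\begin{pmatrix}0&0\\1&2\end{pmatrix},\quad
E=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}
\]
satisfy $BP+PL=I-E$ and $E^2=0$. Note that $P_{l,j}$ multiplies coordinate $v$ by the $j$th bit of $v_l$. For $i,j\in[6]$, define
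\[
\Gamma_l(i,j)=B_{l,i}P_{l,j},\qquad
\Delta_l(i,j)=\begin{cases}P_{l,j}L_{l,j},&i=j,\\-P_{l,j}B_{l,i},&i\ne j.\end{cases}
\]
With $\delta$ the Kronecker delta, these operators satisfy
\begin{equation}\label{eq:base}
\Gamma_l(i,j)+\Delta_l(i,j)=\delta_{ij}(I-E_{l,j}).
\end{equation}

For each row $u$, expand $I=\prod_l\bigl(E_{l,u_l}+(I-E_{l,u_l})\bigr)$. Let $N_u$ be the sum of the terms that take the first summand at least $k/6$ times. Applying Eq(\ref{eq:base}) to the other terms gives
\begin{equation}\label{eq:expand}
s_u(I-N_u)=\sum_{i\in[6]^k}s_i\sum_{(Z,J,Q)}\ \prod_{l\in Z}\delta_{i_lu_l}E_{l,u_l}\prod_{l\in J}\Delta_l(i_l,u_l)\prod_{l\in Q}\Gamma_l(i_l,u_l),
\end{equation}
where $(Z,J,Q)$ runs over the partitions of $[k]$ into three possibly empty sets with $|Z|<k/6$. Let $D_u$ be the part of this sum with $|J|\ge7k/12$, and let $G_u$ be the rest. Every term of $G_u$ has $|Q|>k/4$. We have
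\begin{equation}\label{eq:split}
\sum_us_uX_u=\sum_u(s_uN_u+D_u)X_u+\sum_uG_uX_u.
\end{equation}

{\it The rows supply the first sum.} Use the basis $f_0=(1,0)^\top$, $f_1=(1,-1)^\top$ in each copy of $\FF^2$, so that $Ef_0=f_1$ and $Ef_1=0$. Define the weight of a basis tensor as its number of factors $f_1$ among the $k$ copies $(l,u_l)$. A factor $E_{l,u_l}$ kills a basis tensor or raises its weight by one, and a factor $I-E_{l,u_l}$ never lowers weight. So $N_u$ maps tensors of weight at least $5k/12$ into the span of those of weight at least $7k/12$. This span has dimension at most $b/h$, and at most $b/h$ basis tensors have weight below $5k/12$. Thus $N_u$ has rank at most $2b/h$.

Each $\Delta_l(i_l,u_l)$ has $P_{l,u_l}$ as its left factor. The image of $D_u$ is therefore supported on those $v$ for which bit $u_l$ of $v_l$ is $1$ for at least $7k/12$ values of $l$. There are at most $b/h$ such $v$.

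The initiator sends $s$ to the holder of every row. Both now know the operator $s_uN_u+D_u$, which has rank at most $3b/h$. The holder returns the coordinates of $(s_uN_u+D_u)X_u$ in a canonical basis of its image.

{\it The columns supply the second sum.} For $l\in Q$, a term of Eq(\ref{eq:expand}) depends on $u_l$ only through the right factor $P_{l,u_l}$. Consequently the initiator, knowing $s$, can compute $\sum_uG_uX_u$ from the vectors
\[
Y_{Q,w}=\sum_{u:\ u_l=w_l\ \mathrm{for}\ l\notin Q}\Bigl(\prod_{l\in Q}P_{l,u_l}\Bigr)X_u,\qquad|Q|>k/4,\quad w\in[6]^{[k]\setminus Q}.
\]
Coordinate $v$ of $Y_{Q,w}$ is the inner product of the column $X^v\in(\FF^6)^{\otimes k}$ with a product tensor. The $l$th factor of this tensor is $v_l$ if $l\in Q$, and is the $w_l$th unit vector otherwise.

For each $l$, fix a basis of $\FF^6$ such that $v_l$ is a multiple of its first member. All the tensors just described lie in the span of the basis tensors that use the first member in more than $k/4$ positions. Since $1/4=1/6+1/12$, there are at most $a/h$ of these. On request, the holder of column $v$ sends the inner product of $X^v$ with each of them.

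The total number of messages is at most $a^2+3ab/h+b+ab/h=\Oh(ab/h)$. \hfill$\blacksquare$

\medskip
To {\it read} an entry $W_{uv}$, the initiator asks process $u$ for it, unless it already knows the value. A {\it rectangle} is a set $A\times A'$ with $A,A'\subseteq[n]$.

\begin{corollary}\label{cor:ops}
The initiator can deterministically (a) compute all residual demands for a given set $R$ with $\Oh(n^2/h)$ messages, and (b) learn all entries of $W$ in a given rectangle with $\Oh(n^2/h+az)$ messages, where $z$ is the number of ones in the rectangle. \hfill$\blacktriangle$
\end{corollary}

\noindent Proof: Cut $W$ into at most $4n^2/(ab)$ tiles of $a$ consecutive rows and $b$ consecutive columns. Pad with zero rows and columns, which the initiator simulates. For (b), apply Lemma~\ref{lem:tile} to every tile with $s$ the indicator of $A$. For each block of $a$ rows and each column, this gives the number of ones in the rows that belong to $A$. The counts are exact because $|\FF|>n$. At most $z$ counts with their column in $A'$ are nonzero. For each of them, read the at most $a$ entries concerned; the other entries of the rectangle are zero. For (a), compute such counts for $W^\top$ with the indicator of $R$, add them over the blocks, and ask each process for its demand. \hfill$\blacksquare$

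\medskip
Corollary~\ref{cor:ops} does not by itself give a subquadratic detector. The release order can have $n$ steps, each depending on the one before, whereas we can afford fewer than $h<n^{0.004}$ uses of the corollary. The way out is that a process needs close attention only when its residual demand is small. For as long as it stays blocked after that, it has few edges to the processes being released. The entries we need therefore lie in sparse rectangles. We cannot predict these rectangles, but we can prepare for all of them at once.

\begin{theorem}\label{th:upper}
There is a randomized detector that always outputs the exact set of deadlocked processes and has cost $\Oh(n^{2-1/900})$. \hfill$\blacktriangle$
\end{theorem}

\noindent Proof: Put $g=h^{1/3}$, $w=\lceil n/g\rceil$, $K=\sqrt n$ and $\rho=n^{-1/4}$. The initiator works in three phases.

\medskip\noindent{\it Phase 1: Sampling.} Sample each entry of $W$ independently with probability $\rho$, and read the sampled entries. Call a rectangle {\it light} if it contains at most $2\rho nK$ sampled ones.

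\medskip\noindent{\it Phase 2: Covering.} While some light rectangle has at least $n^2/g^2$ unknown entries, learn it by Corollary~\ref{cor:ops}(b). This happens at most $g^2$ times.

\medskip\noindent{\it Phase 3: Releasing.} Start with $R=\emptyset$ and proceed in {\it windows}. To open a window, compute the residual demand $r_u$ of every $u\notin R$ by Corollary~\ref{cor:ops}(a). The symbol $r_u$ keeps this value throughout the window. If no process is ready, output $[n]\setminus R$ and stop. Otherwise, classify $u$ as {\it marked} if $r_u\le0$, {\it tracked} if $0<r_u\le K$, and {\it dormant} if $r_u>K$. Repeat the following steps until they have been done $w$ times or no marked process remains outside $R$.
\begin{enumerate}
\item Release the smallest marked process outside $R$. Let $A'$ be the set released so far in this window.
\item Wake every dormant $u$ for which $\{u\}\times A'$ contains at least $\rho r_u/2$ sampled ones. A woken process becomes tracked.
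\item For every tracked $u$, read the entries in $\{u\}\times A'$. If they contain at least $r_u$ ones, mark $u$ and stop tracking it.
\end{enumerate}

\noindent{\it Correctness.} Only ready processes are marked, each window releases at least one process, and the detector stops only after an exact computation shows that none is ready. The output is therefore correct for every sample. Each entry is requested at most once and there are at most $n$ windows, so every run uses $\Oh(n^3)$ messages.

\medskip\noindent{\it Typical samples.} Call the sample {\it typical} if it has the following two properties.
\begin{itemize}
\item[(i)] Every rectangle with at most $nK$ ones is light, and every light rectangle has at most $4nK$ ones.
\item[(ii)] Let $u$ be a process, $A'$ an interval of the release order, and $r$ an integer with $K<r\le n$. If $\{u\}\times A'$ has at least $r$ ones, then at least $\rho r/2$ of them are sampled. If it has at most $r/4$ ones, then fewer than $\rho r/2$ of them are sampled.
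\end{itemize}
The release order depends only on the input. By Chernoff's bounds and a union bound, the sample fails to be typical with probability at most
\[
4^n\exp(-n^{5/4}/3)+n^4\exp(-n^{1/4}/12).
\]
Such samples contribute $o(1)$ to the expected cost. Phase 1 costs $\Oh(n^{7/4})$ in expectation. It remains to bound the other phases for a typical sample.

\medskip\noindent{\it Cost.} By (i), each rectangle in Phase 2 costs $\Oh(n^2/h+anK)=\Oh(n^2/h)$. The phase costs $\Oh(g^2n^2/h)=\Oh(n^2/g)$.

By induction on its steps, Phase 3 follows the release order. Indeed, if it has done so up to some step, then $A'$ is an interval of that order. By (ii), any dormant process that has become ready is woken, and is then marked. So the marked processes outside $R$ are exactly the ready ones. It follows that every window except the last releases $w$ processes. There are at most $g+1$ windows, and the computations of residual demands cost $\Oh(gn^2/h)$ in total.

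In one window, at most $w$ entries are read for any process. Each process tracked in the window is of one of three kinds.
\begin{itemize}
\item {\it It was woken.} By (ii), its residual demand falls below $3r_u/4$ in this window. This happens $\Oh(\log n)$ times to each process, for a total cost of $\Oh(nw\log n)$.
\item {\it It was tracked from the start and becomes marked.} This happens at most once to each process, for a total cost of $\Oh(nw)$.
\item {\it It was tracked from the start and does not become marked.} Let $A$ be the set of these processes and $A'$ the set released in the whole window. Each row of $A\times A'$ has fewer than $K$ ones, so this rectangle is light by (i). When Phase 2 ended, it had fewer than $n^2/g^2$ unknown entries. The total cost over all windows is $\Oh(n^2/g)$.
\end{itemize}
The expected cost is thus $\Oh(n^2\log n/g)$. Finally, $g=\Theta(n^{1/(216\ln64)})$ and $216\ln64<899$. \hfill$\blacksquare$

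\medskip
Theorem~\ref{th:upper} includes directed cycle detection, which is the AND model, and directed reachability, which is the OR model. We have not tried to optimize the exponent. The search for rectangles in Phase 2 takes exponential local time if done exhaustively, and we make no claim of small detection delay.

\subsection*{Consequences for scheduling}

Suppose deadlocks form as a Poisson process of rate $\lambda$, each detection costs $C_D$, and resolving a deadlock of age $t$ costs $C_R(t)$. Theorem 1 of \cite{LCC} gives the long-run mean average cost of detecting at intervals of length $T$ as
\begin{equation}\label{eq:cost}
C(T)=\frac{C_D}T+\frac\lambda T\int_0^TC_R(t)\,dt.
\end{equation}
As in that paper, we charge every detection the worst-case cost of the detector. We use its resolution cost $C_R(t)=cn\,n_D(t)^2$, with the deadlock size scaled as $n_D(t)=nf(t)$. We assume that $f$ is continuous and strictly increasing, with $f(0)=0$, $f\le1$ and $0<f'(0)<\infty$.

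\begin{theorem}\label{th:sched}
In this cost model, fix $\lambda>0$, $c>0$ and $f$, and let $n\to\infty$. Every detector for generalized deadlock with error probability at most $1/3$ satisfies
\[
\inf_{T>0}C(T)=\Omega\bigl(\lambda^{1/3}n^2/\log^{2/3}n\bigr),
\]
and its optimal frequency, if one exists, is $\Oh(\lambda^{1/3}n^{1/2}\log^{1/3}n)$. The detector of Theorem~\ref{th:upper} satisfies
\[
\min_{T>0}C(T)=\Oh\bigl(\lambda^{1/3}n^{7/3-1/1350}\bigr),
\]
and its optimal frequency is $\Omega(\lambda^{1/3}n^{1/3+1/2700})$. \hfill$\blacktriangle$
\end{theorem}

\noindent Proof: Following \cite{LCC}, we differentiate Eq(\ref{eq:cost}) to obtain
\[
T^2C'(T)=\lambda cn^3\,\Phi(T)-C_D,\qquad\Phi(T)=\int_0^T\bigl(f(T)^2-f(t)^2\bigr)\,dt.
\]
The function $\Phi$ is continuous and strictly increasing, and $\Phi(T)\sim\frac23f'(0)^2T^3$ as $T\to0$. If $0<C_D=o(n^3)$, there is therefore a unique minimizer $T^*$ for large $n$, and $T^*\to0$. It satisfies
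\begin{equation}\label{eq:opt}
\frac1{T^*}=\Theta\bigl(\lambda^{1/3}n\,C_D^{-1/3}\bigr),\qquad
C(T^*)=\lambda C_R(T^*)=\Theta\bigl(\lambda^{1/3}n\,C_D^{2/3}\bigr).
\end{equation}
Both $\inf_TC(T)$ and, where it exists, $T^*$ are nondecreasing in $C_D$. Substituting the bounds of Theorems~\ref{th:lower} and~\ref{th:upper} into Eq(\ref{eq:opt}) gives all four statements. \hfill$\blacksquare$

\medskip
With $C_D=2n^2$, Eq(\ref{eq:opt}) gives the frequency $\Theta((\lambda n)^{1/3})$ of \cite{LCC} and a long-run cost of $\Theta(\lambda^{1/3}n^{7/3})$. Theorem~\ref{th:sched} shows that a better detector moves both quantities by a power of $n$. It also shows that no detector can raise the frequency by more than about $n^{1/6}$, or lower the cost by more than about $n^{1/3}$.

\section{Conclusion}

With short messages, direct channels and free local computation, the worst-case cost of detecting a generalized deadlock in a static WFG lies between $\Omega(n^{3/2}/\log n)$ and $\Oh(n^{2-1/900})$. The fact that both ends know each edge allows a detector to use far fewer messages than a dense graph has edges. It does not allow the nearly linear cost that is possible for spanning trees.

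Several questions remain. The true exponent is unknown, and so is whether a deterministic detector can achieve a polynomial saving. Our lower bound uses demands strictly between one and all, so it does not cover the pure AND and OR models. Finally, Theorem~\ref{th:sched} keeps the resolution cost fixed and charges each detection separately. A lower bound for detectors that retain state between runs would have to account for how the WFG changes over time.

\end{document}
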